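\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\di}{{\rm d}}
\newcommand{\pa}{\partial}

\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{example}{\bfseries Example}
\newtheorem{assumption}{\it Assumption}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\title{\LARGE \bf Finite Escape in Proxy Control Barrier Functions:
Limits of Gradient-Aligned Safety Filters on Compact Safe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Proxy Control Barrier Function (PCBF) scheme drives $m$ virtual integrators through a quadratic program that is feasible at every safe state. This work asks whether the resulting trajectories exist for all time when the safe set is compact. For every $m$, some states certified by the scheme admit no global solution. For $m\geq2$, there is also an obstruction that no redesign of the barrier recursion removes. Suppose that the input matrix is the identity, the barrier is concave, and the nominal input grows at most linearly. If $m\not\equiv1\pmod 4$, then every filter that pushes along the barrier gradient, and is idle near the barrier's maximum, loses safety or ceases to exist within time $O(1/v)$ from any large initial speed $v$. Under a mirror symmetry and a decoupled nominal input, the same holds for fast outward starts and all $m\geq3$, with no idle region. For $m=1$, a safe and forward complete filter of this type is constructed. In a ball of radius $R$ and dimension at least two, with a linear nominal controller of damping $k_1$, such a filter can keep the virtual velocity bounded if the tracking error bound is below $k_1R$, and cannot if it is above.
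\end{abstract}

\section{Introduction}
\label{sec:intro}
A Control Barrier Function (CBF) enforces a state constraint by correcting a nominal input through a Quadratic Program (QP) \cite{ames}. Constraints of high relative degree are handled by differentiating the barrier recursively \cite{nguyen,xiao}. On a compact safe set the barrier has a maximum, where the input drops out of the QP. Tan, Cortez, and Dimarogonas \cite{tan} remove this singularity by flattening the barrier away from the boundary. The Proxy CBF (PCBF) scheme of Wang and Xu \cite{wangxu} applies this truncation to a \emph{proxy subsystem}, made of the first equation of a strict-feedback plant and $m$ virtual integrators. A separate controller makes the plant track the proxy. The QP is feasible at every safe state, and safety is certified for every tracking error within a prescribed bound.

The certificate applies for as long as the solution exists. It does not bound the virtual states, although the model-free tracking controller in \cite[Prop.~1]{wangxu} assumes such a bound. Since the QP is always feasible, the position is confined to a compact set, and the added dynamics are only integrators, one may expect global existence to be a technicality, or at worst a matter of tuning.

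This paper shows that it is neither. The minimum-norm correction always points along the gradient of the barrier at the current position. With two or more virtual integrators, this direction alone can make each rebound from the boundary more violent than the last, so that the rebounds accumulate in finite time. There are three contributions, all for compact safe sets.

(i) For every $m\geq1$, the PCBF constraint certifies an open set of states from which no input satisfies it for all time (Proposition~\ref{prop:pcbf}).

(ii) For an identity input matrix and a nominal input of restricted growth, survival times are bounded for \emph{every} choice of the size of the correction, including noncausal choices. Theorem~\ref{thm:inward} treats uniformly inward corrections for $m\geq2$, $m\not\equiv1\pmod4$. Theorem~\ref{thm:mirror} treats corrections directed toward a hyperplane for all $m\geq3$, with a decoupled nominal input. Both concern large initial speeds, or all nonzero speeds when drift, tracking error, and nominal input vanish.

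(iii) For $m=1$, a forward complete gradient-aligned filter is given (Theorem~\ref{thm:one}), and the tracking error threshold for boundedness is found for a ball with a linear nominal controller (Theorem~\ref{thm:fermi}).

In particular, take an ellipsoid, an identity input matrix, and a bounded nominal input. A gradient-aligned filter that is idle on a smaller concentric ellipsoid can then be safe and forward complete from all initial velocities if and only if $m=1$. We also show that, for concave barriers and an identity input matrix, evaluating the gradient at a look-ahead point restores boundedness for every $m$.

Other failures of safety filters are known. A minimum-norm controller can be unbounded near states where the input coefficient vanishes \cite{alyaseen,ong}, and input bounds can destroy recursive feasibility \cite{kim}. The internal dynamics of a filtered system can diverge \cite{choi,mestres}; for the linear systems and affine barriers of \cite{mestres}, this takes infinite time. In the present setting the input is unconstrained and the QP is locally Lipschitz, yet the escape time is finite for a whole class of filters. The closest mathematical precedents are the instability of relay feedback of relative degree three or more \cite{anosov} and oscillatory blow-up in higher-order equations with a superlinear restoring force \cite{kiguradze,gazzola}. The quadratic form in the proof of Theorem~\ref{thm:inward}, and the use of sign patterns of derivatives in that of Theorem~\ref{thm:mirror}, come from that literature. Here no force law is assumed, and the state constraint takes the place of superlinearity.

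Sec.~\ref{sec:motivation} recalls the PCBF scheme and poses the problem. Sec.~\ref{sec:escape} contains the escape results, Sec.~\ref{sec:design} the constructive ones, and Sec.~\ref{sec:conclusion} the cases left open.

\textit{Notation}: We write $[m]=\{1,\dots,m\}$ and $(s)_+=\max\{s,0\}$. The norm $\|\cdot\|$ is Euclidean, $\nabla h$ is a column vector, and $L_gh=\nabla h^\top g$. Relations that involve inputs hold almost everywhere in time.

\section{Motivation and Problem Formulation}
\label{sec:motivation}
\subsection{Motivation}
Let $\dot x=f_0(x)+g_0(x)z_1$, with $x\in\R^p$ and $z_1\in\R^{p_1}$, be the first equation of the plant. The proxy subsystem of \cite{wangxu} is
\begin{subequations}\label{proxy}
\begin{align}
\dot x&=f_0(x)+g_0(x)(\mu_1+e),\\
\dot\mu_i&=\mu_{i+1},\ \ i\in[m-1],\qquad \dot\mu_m=\nu,
\end{align}
\end{subequations}
and it is initialized by
\begin{equation}\label{init}
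\mu_1(0)=z_1(0),\qquad \mu_2(0)=\dots=\mu_m(0)=0.
\end{equation}
The tracking controller is responsible for keeping the error $e=z_1-\mu_1$ within $\|e\|\leq\rho$. We take $\rho>0$ constant and $f_0,g_0,h$ smooth. The safe set $\C=\{h\geq0\}$ is compact throughout. For $0<\xi\leq\max h$, we call $\C_\xi=\{h\geq\xi\}$ the \emph{core}.

Let $\chi$ be sufficiently smooth, with $\chi(0)=0$, $\chi'>0$ on $(-\infty,1)$, and $\chi=1$ on $[1,\infty)$. Given positive $\lambda_i$ and $\beta_i$, put $b_0=\chi(h/\xi)$, $\M_i=\pa b_{i-1}/\pa x$, and
\begin{align*}
b_i={}&\M_i(f_0+g_0\mu_1)+\sum_{j<i}\frac{\pa b_{i-1}}{\pa\mu_j}\mu_{j+1}+\lambda_ib_{i-1}\\
&-\frac{\|\M_ig_0\|^2}{2\beta_i}-\frac{\beta_i\rho^2}{2},\qquad i\in[m],\\
\psi_0={}&\M_{m+1}(f_0+g_0\mu_1)+\sum_{j<m}\frac{\pa b_m}{\pa\mu_j}\mu_{j+1}\\
&+\lambda_{m+1}b_m-\rho\|\M_{m+1}g_0\|.
\end{align*}
With $\psi_1=\pa b_m/\pa\mu_m$ and a nominal input $\nu_d$, the PCBF-QP is
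\begin{equation}\label{qp}
\min_\nu\ \|\nu-\nu_d\|^2\quad\text{s.t.}\quad\psi_0+\psi_1\nu\geq0.
\end{equation}
We assume
\begin{equation}\label{cond}
L_{g_0}h\neq0\ \text{on }\C\setminus\C_\xi,\qquad
\sum_{i=1}^m\frac{\beta_i\rho^2}{2\lambda_1\cdots\lambda_i}<1.
\end{equation}
These are Condition (i) and the strict form of Condition (ii) in \cite[Thm.~1]{wangxu}. A state is \emph{certified} if $b_0,\dots,b_m>0$, which is Condition (iii). The proof of that theorem establishes three facts.

(F1) For $i\in[m]$, $\pa b_i/\pa\mu_i=\xi^{-1}\chi'(h/\xi)L_{g_0}h$.

(F2) For $x\in\C_\xi$, the functions $b_0,\dots,b_m,\psi_0$ are positive constants. Every state over the core is therefore certified.

(F3) If $\|e\|\leq\rho$ and $\psi_0+\psi_1\nu\geq0$, then $\dot b_m\geq-\lambda_{m+1}b_m$ and $\dot b_{i-1}\geq-\lambda_ib_{i-1}+b_i$ for $i\in[m]$.

By (F1) and (F2), the solution of \eqref{qp} is $\nu_d$ near every state over the core. At the other safe states it is
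\begin{equation}\label{closed}
\nu=\nu_d+\frac{(-\psi_0-\psi_1\nu_d)_+}{\|\psi_1\|^2}\,\psi_1^\top .
\end{equation}
It is thus locally Lipschitz whenever $\nu_d$ is. By (F3), a solution that starts at a certified state stays safe. Such a solution can only end through unboundedness of $\mu=(\mu_1,\dots,\mu_m)$ in finite time.

This happens in the ship model of \cite[Example~1]{wangxu}. There $m=1$, $f_0=0$, $g_0=1$, $h=\xi-x^2$, $\xi=\pi^2/81$, $\lambda_1=6$, $\lambda_2=1$, $\beta_1=20$, and $\rho=0.02$. The function $\chi$ is not specified, so take $\chi(s)=1-(1-s)_+^3$, which gives $b_0=1-(9x/\pi)^6$. At $x(0)=-\pi/10$ and $z_1(0)=1$, we have $b_0>0.46$ and $b_1>10$. This state is certified, and the ship is turning toward the middle of the safe set. However, (F3) gives
\[
b_0(t)\geq 2\big(\exp(-t)-\exp(-6t)\big).
\]
The right-hand side exceeds $1$ at $t=0.36$, whereas $b_0\leq1$. Hence $\mu_1$ blows up before that time. The initial yaw rate is far above the rate of the reference used in \cite{wangxu}, but no hypothesis excludes it. We ask whether a better barrier construction would avoid such behavior.

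\subsection{Problem Formulation}
A \emph{trajectory on $[0,T]$} is an absolutely continuous solution of \eqref{proxy} on this closed interval, with $\nu$ integrable, $e$ measurable, and $\|e\|\leq\rho$. It is \emph{safe} if $x(t)\in\C$ throughout, and \emph{unforced} if $f_0$, $e$, and $\nu_d$ vanish. The \emph{correction} is $\Delta=\nu-\nu_d$.

A \emph{gradient filter} is any rule that produces
\begin{equation}\label{gradient}
\Delta(t)=\Lambda(t)\,L_{g_0}h(x(t))^\top,\qquad\Lambda(t)\geq0.
\end{equation}
It is \emph{truncated} if $\Lambda=0$ whenever $x\in\C_\xi$. By (F1) and \eqref{closed}, the PCBF-QP is a truncated gradient filter. On an integrator chain, the minimum-norm filters of \cite{nguyen,xiao,tan} are gradient filters for every choice of class-$\mathcal K$ functions. The definition also allows gains that are adaptive, time-varying, or tuned to the initial state.

\begin{assumption}\label{ass:nominal}
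The nominal input $\nu_d(t,x,\mu)$ is continuous and locally Lipschitz in $(x,\mu)$. There is $K\geq0$ such that $\|\nu_d\|\leq K(1+\max_{i\in[m]}\|\mu_i\|^{m/i})$ for $x\in\C$.
\end{assumption}

The growth bound holds for every input of at most linear growth in $\mu$, uniformly in $t$.

\begin{problem}\label{prob}
For which $m$ is there a truncated gradient filter whose trajectories, initialized by \eqref{init}, are safe and exist for all $t\geq0$, for every $x(0)\in\C_\xi$, every $z_1(0)$, and every $\|e\|\leq\rho$?
\end{problem}

By (F2), the PCBF scheme certifies all of these initial states.

\section{Finite Escape of the Proxy Subsystem}
\label{sec:escape}
We first extend the ship computation to all PCBF designs on compact safe sets. We then discard the barrier recursion and keep only the direction of the correction.

\subsection{Escape Forced by the PCBF Constraint}
The following result allows any $f_0$ and $g_0$. It is proved in Appendix~\ref{app:pcbf}.

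\begin{proposition}\label{prop:pcbf}
Let $m\geq1$, let \eqref{cond} hold, and let $T>0$. There is a nonempty open set of certified states $(x,\mu)$ from which no trajectory on $[0,T]$ satisfies $\psi_0+\psi_1\nu\geq0$.
\end{proposition}

\begin{remark}
The safety conclusion of \cite[Thm.~1]{wangxu} is correct on the interval of existence. Reading ``Lipschitz'' there as ``globally Lipschitz'' would give global existence, so Proposition~\ref{prop:pcbf} shows that no such feedback satisfies the constraint. For $m=1$, the states in the proposition are compatible with \eqref{init}. For $m\geq2$ they need not be, and the next two theorems address \eqref{init} directly.
\end{remark}

\subsection{Escape under Inward Corrections}
In the rest of this section $g_0=I_p$, as for Euler--Lagrange plants. A constant invertible $g_0$ reduces to this case in the coordinates $g_0^{-1}x$, which preserve \eqref{gradient}. Fix a point $x_*$ and put
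\begin{equation}\label{RD}
R=\max_{x\in\C}\|x-x_*\|,\qquad D=\rho+\max_{x\in\C}\|f_0(x)\|.
\end{equation}

\begin{theorem}\label{thm:inward}
Let $g_0=I_p$, $m\geq2$, $m\not\equiv1\pmod4$, and $c>0$, and let Assumption~\ref{ass:nominal} hold. There are $v_*,C>0$, depending only on $m,c,K,R,D$, with the following property. If a safe trajectory on $[0,T]$ satisfies \eqref{init} with $v=\|z_1(0)\|\geq v_*$, and
\begin{equation}\label{inward}
(x-x_*)^\top\Delta\leq-c\|\Delta\|,
\end{equation}
then $T<C/v$. For unforced trajectories this holds for every $v>0$.
\end{theorem}

The proof is in Appendix~\ref{app:inward}. For an unforced trajectory with $m=2$ and $x_*=0$, the idea is as follows. The quantity $E=\frac12\|\mu_1\|^2-x^\top\mu_2$ satisfies $\dot E=-x^\top\Delta\geq c\|\Delta\|$, so every correction increases it. Remaining in a bounded set requires corrections of total size at least of order $E$ within a time of order $E^{-1/2}$. Thus $E$ grows geometrically over time intervals of summable length.

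Condition \eqref{inward} holds for every truncated gradient filter if $\nabla h(x)^\top(x-x_*)<0$ on the compact set $\{0\leq h\leq\xi\}$, that is, if these level sets are strictly star-shaped. This is the case when $h$ is concave and $h(x_*)>\xi$, because
\begin{equation}\label{concave}
\nabla h(x)^\top(x-x_*)\leq h(x)-h(x_*).
\end{equation}

\begin{remark}\label{rem:multi}
The proof uses $\C$ only through \eqref{RD}, and \eqref{inward} is preserved under addition of corrections. The theorem therefore also covers several constraints. An example is a convex polytope in which each wall pushes along its inward normal, and only within a sensing distance smaller than the inradius. Affine barriers that remain active across the whole safe set need not satisfy \eqref{inward}.
\end{remark}

\subsection{A Restitution Law}
The second theorem needs no truncation and has no restriction modulo four. Instead, it uses a hyperplane from which the correction never pushes away.

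\begin{theorem}\label{thm:mirror}
Let $g_0=I_p$ and $m\geq3$. Let $a$ be a unit vector and $q=a^\top(x-x_*)$. There is $v_*>0$, depending only on $m,K,R,D$, with the following property. If a safe trajectory on $[0,T]$ satisfies \eqref{init} with $q(0)\geq0$ and $v=a^\top z_1(0)\geq v_*$, and
\begin{align}
q\,a^\top\Delta&\leq0,\label{mirror}\\
|a^\top\nu_d|&\leq K\Big(1+\sum_{i=1}^m|a^\top\mu_i|\Big),\label{decoupled}
\end{align}
then $T<24R/v$. For unforced trajectories this holds for every $v>0$, and each return to $\{q=0\}$ multiplies $|a^\top\mu_1|$ by at least $m-1$.
\end{theorem}

The proof is in Appendix~\ref{app:mirror}. The factor $m-1$ cannot be improved for the first return. Starting from $q(0)=0$, a short and early pulse produces a motion close to $q=vt-\kappa t^m$, which returns with speed $(m-1)v$.

\begin{assumption}\label{ass:mirror}
The function $h$ is invariant under reflection in a hyperplane with unit normal $a$, and $\nu_d$ satisfies \eqref{decoupled} for $x\in\C$.
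\end{assumption}

Every ellipsoidal barrier has such a symmetry. Bound \eqref{decoupled} holds for bounded inputs and for linear laws with scalar gains and bounded feedforward. The nominal controller of \cite[Cor.~1]{wangxu} has the latter form when $f_0=0$, $g_0=I_p$, and the reference and its derivatives are bounded.

\subsection{Consequences for the Overall System}
\begin{corollary}\label{cor:escape}
Let $g_0=I_p$, $m\geq2$, $h$ be concave, and $\xi<\max h$. Let Assumption~\ref{ass:nominal} hold, and also Assumption~\ref{ass:mirror} if $m\equiv1\pmod4$. There is a nonempty open set of pairs $(x(0),z_1(0))$, with $x(0)\in\C_\xi$, from which no truncated gradient filter initialized by \eqref{init} yields a safe trajectory for all time, for any $\|e\|\leq\rho$. Under \eqref{cond}, these states are certified and the PCBF-QP makes $\mu$ unbounded in finite time.
\end{corollary}

\begin{IEEEproof}
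If $m\not\equiv1\pmod4$, use \eqref{concave} and Theorem~\ref{thm:inward}. Otherwise take $x_*$ on the mirror. On each line parallel to $a$, the function $h$ is concave and even in $q$. Hence $q\,a^\top\nabla h\leq0$, and Theorem~\ref{thm:mirror} applies at the interior points of the core with $q>0$. The last claim follows from (F2) and the discussion after \eqref{closed}.
\end{IEEEproof}

The corollary holds for every admissible $e$, so no tracking controller can prevent the escape while it maintains $\|e\|\leq\rho$.

\begin{example}
A tracking error alone can trigger the escape. Let $\C$ be a ball with a quadratic barrier and $\xi<\max h$. Let $m\in\{2,3,4\}$, $g_0=I_p$, $f_0=0$, and $\nu_d=0$. Start at rest in the interior of the core, and let $e$ rise from $0$ to a constant $e_0\neq0$ before $x$ leaves the core. Until then $\mu=0$. Afterwards, replacing $\mu_1$ by $\mu_1+e_0$ gives an unforced trajectory with $v=\|e_0\|$. By Theorem~\ref{thm:inward}, the PCBF-QP escapes in finite time, however small $e_0$ is.
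\end{example}

\section{Forward Complete Filter Design}
\label{sec:design}
This section gives two ways around Corollary~\ref{cor:escape}. The first keeps the gradient direction and uses one integrator. The second changes the direction.

\subsection{One Virtual Integrator}
Let $m=1$, and let $f_0,g_0$ be arbitrary. Choose a smooth $\alpha(x)$ such that
\begin{equation}\label{alpha}
L_{f_0}h+L_{g_0}h\,\alpha\geq\rho\|L_{g_0}h\|\quad\text{near }\{h=0\}.
\end{equation}
If $L_{g_0}h\neq0$ on $\{h=0\}$, a large multiple of $L_{g_0}h^\top$ will do. Consider the truncated gradient filter
\begin{equation}\label{viscous}
\Lambda=\frac{(\xi-h)_+}{h}\,\big(L_{g_0}h\,(\alpha-\mu_1)\big)_+ .
\end{equation}
It combines a reciprocal barrier gain \cite{ames} with a safe velocity in the sense of \cite{molnar}. Its useful feature is that the correction never increases $\|\mu_1-\alpha\|$.

\begin{theorem}\label{thm:one}
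Let $m=1$ and $L_{g_0}h\neq0$ on $\{h=0\}$, and let Assumption~\ref{ass:nominal} and \eqref{alpha} hold. Under \eqref{gradient} and \eqref{viscous}, every solution with $h(x(0))>0$ and $\|e\|\leq\rho$ exists for all $t\geq0$ and satisfies $h(x(t))>0$.
\end{theorem}

The proof is in Appendix~\ref{app:one}. Together with Corollary~\ref{cor:escape}, it gives the following answer to Problem~\ref{prob}.

\begin{corollary}\label{cor:answer}
Let $g_0=I_p$, $h$ be concave, and $\xi<\max h$. Under Assumptions~\ref{ass:nominal} and \ref{ass:mirror}, the filter sought in Problem~\ref{prob} exists if and only if $m=1$. For $m\notin\{5,9,13,\dots\}$, Assumption~\ref{ass:mirror} is not needed.
\end{corollary}

Global existence still allows unbounded growth. For the virtual state, the tracking error acts like a moving wall, which can feed in energy as in the Fermi--Ulam model \cite{ulam}. The next result, proved in Appendix~\ref{app:fermi}, locates the threshold in a ball.

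\begin{theorem}\label{thm:fermi}
Let $m=1$, $p\geq2$, $f_0=0$, $g_0=I_p$, $h=R^2-\|x\|^2$, and $\nu_d=-k_0x-k_1\mu_1$ with $k_0,k_1>0$.\\
(i) If $\rho<k_1R$, take $\alpha=-\gamma x$ with $\rho/R<\gamma<k_1$. Then \eqref{viscous} keeps $\mu_1$ bounded on $[0,\infty)$ whenever $h(x(0))>0$ and $\|e\|\leq\rho$.\\
(ii) If $\rho>k_1R$, take any gradient filter given by a locally Lipschitz feedback, and let $x(0)$ and $z_1(0)$ be linearly independent. There are $c_0,c_1>0$ and a continuous $e$, with $e(0)=0$ and $\|e\|<\rho$, such that $\|\mu_1(t)\|\geq c_0\exp(c_1t)$ for as long as the trajectory exists and is safe.
\end{theorem}

\subsection{A Look-Ahead Filter}
The escape results do not apply when the direction of the correction depends on $\mu$, as it does in backstepping and funnel designs \cite{taylor,lanza}. The following short construction confirms that the initial states in Corollary~\ref{cor:escape} can be kept safe. It adapts the convex-hull idea used for motion prediction in \cite{isleyen}.

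Let $g_0=I_p$ and $\tau,\lambda>0$. Define $y_0=x$ and
\[
y_j=x+\sum_{i=1}^j\binom ji\tau^i\mu_i,\qquad
\eta=\sum_{i=0}^{m-1}\binom mi\tau^i\mu_{i+1},
\]
for $j\in[m]$. With $D$ as in \eqref{RD}, replace the constraint in \eqref{qp} by
\begin{multline}\label{look}
\nabla h(y_m)^\top(\eta+\tau^m\nu)-D\|\nabla h(y_m)\|\\
+\lambda\big(h(y_m)-\xi\big)\geq0.
\end{multline}

\begin{proposition}\label{prop:look}
Let $g_0=I_p$, $m\geq1$, $h$ be concave, and $\xi<\max h$, and let Assumption~\ref{ass:nominal} hold. Suppose that $m\tau D<\operatorname{dist}(\C_\xi,\pa\C)$, and that $x(0)$ and $x(0)+m\tau z_1(0)$ lie in $\C_\xi$. The QP with constraint \eqref{look} is always feasible. For every $\|e\|\leq\rho$, its trajectory from \eqref{init} is safe, exists for all $t\geq0$, has bounded $\nu$, and satisfies
\[
\|\mu_i\|\leq2^{i-1}\tau^{-i}\operatorname{diam}\C,\qquad i\in[m].
\]
\end{proposition}

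The proof is in Appendix~\ref{app:look}. For any $x(0)$ in the interior of the core and any $z_1(0)$, the hypotheses hold for small $\tau$. The conclusion supplies the boundedness assumed in \cite[Prop.~1]{wangxu}.

\section{Conclusion}
\label{sec:conclusion}
Feasibility of the PCBF-QP on a compact safe set does not imply global existence. For concave barriers with a mirror symmetry, an identity input matrix, and a decoupled nominal input, a truncated gradient filter can handle all initial velocities exactly when there is one virtual integrator. The escape theorems leave open the orders $m=5,9,\dots$ without symmetry, the order $m=2$ without truncation, and state-dependent input matrices. The speed thresholds were not optimized, and the theorems do not exclude good behavior at low speed under a stabilizing nominal controller.

\appendix

\subsection{Proof of Proposition \ref{prop:pcbf}}\label{app:pcbf}
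Let $G$ be the convolution on $[0,\infty)$ of the functions $\exp(-\lambda_it)$, $i\in[m+1]$. Then $G(T)>0$. From a certified state, (F3) gives $b_m(t)\geq\exp(-\lambda_{m+1}t)b_m(0)$ and
\[
b_{i-1}(t)\geq\int_0^t\exp(-\lambda_i(t-s))\,b_i(s)\,\di s,\qquad i\in[m].
\]
A trajectory on $[0,T]$ that obeys the constraint therefore has $1\geq b_0(T)\geq G(T)b_m(0)$. So none starts in the open set of certified states with $b_m>1/G(T)$.

To see that this set is nonempty, fix $x$ with $0<h(x)<\xi$. The function $b_i$ depends only on $x,\mu_1,\dots,\mu_i$. By (F1) and \eqref{cond}, it is affine in $\mu_i$ with a nonzero coefficient. Choosing $\mu_1,\dots,\mu_m$ in turn gives $b_1,\dots,b_m$ any prescribed values.

\subsection{Proof of Theorem \ref{thm:inward}}\label{app:inward}
We construct an almost monotone quantity, bound its gain over a short window, and iterate. Put $\mu_0=x-x_*$ and $d=f_0+e$. Then $\dot\mu_0=\mu_1+d$, $\|\mu_0\|\leq R$, and $\|d\|\leq D$. Let
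\[
S(t)=\max_{i\in[m]}\|\mu_i(t)\|^{1/i}.
\]

\emph{(i) An almost monotone quantity.}
Let $l=\lceil m/2\rceil$ and $F=\sum_{i=0}^{l-1}(-1)^i\mu_i^\top\mu_{m-i}$. The derivative telescopes:
\[
\dot F=\mu_0^\top\nu+d^\top\mu_m+(-1)^{l-1}\mu_l^\top\mu_{m+1-l}.
\]
If $m=2l$, put $E=-F-\frac12(-1)^l\|\mu_l\|^2$, which cancels the last term. Otherwise $m=2l-1$ with $l$ even, the last term is $-\|\mu_l\|^2$, and we put $E=-F$. In both cases $\dot E\geq-\mu_0^\top\nu-d^\top\mu_m$. By \eqref{inward} and Assumption~\ref{ass:nominal},
\begin{align}
\dot E&\geq c\|\Delta\|-R\|\nu_d\|-D\|\mu_m\|\nonumber\\
&\geq c\|\nu\|-K_1(1+S^m),\label{Edot}
\end{align}
where $K_1=(c+R)K+D$. Moreover,
\begin{equation}\label{ES}
|E|\leq BS^m,\qquad B=R+m.
\end{equation}
Under \eqref{init}, $S(0)=v$. Also $E(0)=v^2/2$ if $m=2$, and $E(0)=0$ if $m\geq3$.

\emph{(ii) Gain over one window.}
By equivalence of norms and scaling, there is $M=M(m)\geq1$ such that
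\[
|I|^i\max_I\|P^{(i)}\|\leq M\max_I\|P\|,\qquad i\in[m],
\]
for every compact interval $I$ and every polynomial $P$ of degree at most $m$. The vector case follows from the scalar case by projection. Put
\[
A=M(R+2),\qquad\gamma=\frac{c}{2A^m},
\]
and $S_*=\max\{1,DA,2K_1A/\gamma\}$. We claim that
\begin{equation}\label{gain}
E\big(t+A/S(t)\big)\geq E(t)+\gamma S(t)^m
\end{equation}
whenever $S(t)\geq S_*$ and $W=[t,t+A/S(t)]\subset[0,T]$.

Let $\bar S=S(\bar t)$ be the maximum of $S$ on $W$, and let $J=\int_W\|\nu\|$. Choose an interval $I\subset W$ of length $A/\bar S$ that contains $\bar t$. Define
\[
P(s)=\sum_{i=0}^m\mu_i(\bar t)\frac{(s-\bar t)^i}{i!}.
\]
Taylor's formula gives
\[
\mu_0(s)=P(s)+\int_{\bar t}^sd(u)\,\di u+\int_{\bar t}^s\frac{(s-u)^m}{m!}\nu(u)\,\di u .
\]
Since $D|I|\leq1$, we get $\max_I\|P\|\leq R+1+|I|^mJ$. For an index $i$ that attains $\bar S$, we have $|I|^i\|P^{(i)}(\bar t)\|=A^i\geq A$. Hence $R+2\leq R+1+|I|^mJ$, that is, $J\geq(\bar S/A)^m$. Integrating \eqref{Edot} over $W$ shows that $E$ increases by at least
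\[
cJ-2K_1|W|\bar S^m\geq(2\gamma-\gamma)\bar S^m\geq\gamma S(t)^m .
\]
This proves \eqref{gain}.

\emph{(iii) Iteration.}
Put $\theta=(\gamma/B)^{1/m}$ and $r=(1+\gamma/B)^{1/m}>1$. Define
\[
v_*=S_*\max\{1,\theta^{-1}\},\qquad C=A+\frac{A}{\theta(1-r^{-1})}.
\]
Suppose that $v\geq v_*$ and $T\geq C/v$. Let $t_0=0$ and $t_{n+1}=t_n+A/S(t_n)$. By \eqref{gain}, $E(t_1)\geq\gamma v^m$. We show by induction that, for $n\geq1$,
\begin{equation}\label{induct}
E(t_n)\geq\gamma v^mr^{m(n-1)},\qquad S(t_n)\geq\theta r^{n-1}v.
\end{equation}
The second bound follows from the first by \eqref{ES}. If both hold up to $n$, then $S(t_n)\geq S_*$ and $t_{n+1}<C/v\leq T$. So \eqref{gain} and \eqref{ES} give $E(t_{n+1})\geq r^mE(t_n)$, which completes the induction. By \eqref{induct}, the continuous function $S$ is unbounded on $[0,T]$, a contradiction.

For an unforced trajectory and $\sigma>0$, the functions $x(\sigma t)$ and $\sigma^i\mu_i(\sigma t)$ form another unforced trajectory that satisfies \eqref{inward}. It has speed $\sigma v$ and duration $T/\sigma$. Taking $\sigma$ large removes the restriction on $v$.

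\subsection{Proof of Theorem \ref{thm:mirror}}\label{app:mirror}
Put $w_i=a^\top\mu_i$, $\delta=a^\top\Delta$, and $d=a^\top(f_0+e)$. Along the given trajectory, define
\[
\kappa_0=\frac{a^\top\nu_d}{1+\sum_i|w_i|},\qquad\kappa_i=\kappa_0\operatorname{sgn}w_i .
\]
These are measurable functions of time, bounded by $K$. We have $\dot q=w_1+d$, $\dot w_i=w_{i+1}$ for $i<m$, and
\begin{equation}\label{ltv}
\dot w_m=\kappa_0(t)+\sum_{i=1}^m\kappa_i(t)w_i+\delta,\qquad q\delta\leq0 .
\end{equation}
Call a time a \emph{launch of speed $u$} if, possibly after replacing $a$ by $-a$, it has $q\geq0$, $w_1=u$, and $w_2,\dots,w_m\geq0$. Time $0$ is a launch of speed $v$.

Consider a launch of large speed $u$, after which the trajectory lasts at least $8R/u$. We show that another launch, of speed at least $3u/2$, occurs within that time. All constants in $O(\cdot)$ depend only on $m,K,R,D$, and we take $u\geq\max\{1,2D,6R\}$.

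\emph{(i) Removing the top derivative.}
While $w_m>0$, the functions $w_1,\dots,w_{m-1}$ are nondecreasing, and $\dot q\geq u/2$. Since $q\leq R$, the function $w_m$ vanishes within time $2R/u$, possibly at the launch itself. Move the time origin to the first such instant, and put
\[
P(t)=q(0)+\sum_{i=1}^{m-1}w_i(0)\frac{t^i}{i!}.
\]
All coefficients are nonnegative and $w_1(0)\geq u$, so $P(t)\geq ut$. Also $q>0$ just after $0$, because $w_1(0)>D$.

\emph{(ii) Representation of the arc.}
Let $0<t\leq6R/u$ be such that $q>0$ on $(0,t)$. Then $\delta\leq0$ on that interval. For $0\leq j\leq m$, put
\[
Q_j(t)=\int_0^t\frac{(t-s)^{m-j}}{(m-j)!}\,|\delta(s)|\,\di s .
\]
We apply variation of constants to the linear system for $w$, with the coefficients $\kappa_i(\cdot)$ held fixed.

By Gronwall's inequality, the response to a unit impulse at time $s$ has last component $1+O(t-s)$. Repeated integration shows that its $j$th component is $(1+O(t))(t-s)^{m-j}/(m-j)!$. The same formula with $j=0$ gives its contribution to $q$.

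The response with $\delta=0$ has $\dot w_m=O(N)$, where $N=1+\sum_{i<m}w_i(0)$. Its $j$th component is therefore $P^{(j)}(t)+O(Nt^{m+1-j})$, and its contribution to $q$, including $q(0)$, is $P(t)+O(Nt^{m+1})$. Since $t\leq1\leq u$, we have $Nt^{m-1}=O(P(t))$. Finally, $|\int_0^td|\leq DP(t)/u$.

Writing $\epsilon$ for various quantities of size $O(1/u)$, we obtain, at time $t$ and for $j\in[m]$,
\begin{align}
q&=(1+\epsilon)P-(1+\epsilon)Q_0,\label{repq}\\
t^jw_j&=t^jP^{(j)}+\epsilon P-(1+\epsilon)t^jQ_j.\label{repw}
\end{align}
Let $c_j=m!/(m-j)!$. Comparing integrands gives the first line below. The second holds because $P$ has nonnegative coefficients and degree at most $m-1$:
\begin{align}
t^jQ_j&\geq c_jQ_0,& Q_0(\tfrac t2)&\leq2^{-m}Q_0(t),\label{Qineq}\\
t^jP^{(j)}&\leq(1-\tfrac jm)c_jP,& P(\tfrac t2)&\geq2^{1-m}P(t).\label{Pineq}
\end{align}

\emph{(iii) Return time.}
Since $q(t)\geq0$, \eqref{repq} gives $Q_0(t)\leq(1+\epsilon)P(t)$. By \eqref{Qineq} and \eqref{Pineq}, $Q_0(t/2)\leq(\frac12+\epsilon)P(t/2)$. Applying \eqref{repq} at $t/2$ gives, for large $u$,
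\[
R\geq q(t/2)\geq\big(\tfrac12-O(1/u)\big)P(t/2)\geq ut/5 .
\]
So $q$ cannot stay positive on $(0,6R/u)$, and its first positive zero $t_*$ satisfies $t_*\leq5R/u$.

\emph{(iv) Return speed.}
At $t_*$, \eqref{repq} gives $Q_0=(1+\epsilon)P$. By \eqref{repw} and \eqref{Qineq},
\begin{equation}\label{return}
-t_*^jw_j(t_*)\geq\big(c_j-O(1/u)\big)P(t_*)-t_*^jP^{(j)}(t_*).
\end{equation}
By \eqref{Pineq}, this is positive for all $j\in[m]$ when $u$ is large. Thus $t_*$ is a launch with the opposite sign. Write $P(t)=\sum_{i<m}p_it^i$, where $p_i\geq0$ and $p_1\geq u$. For $j=1$, the right-hand side of \eqref{return} equals $\sum_{i<m}(m-i-O(1/u))p_it_*^i$. Every term is nonnegative for large $u$. Keeping the term $i=1$ gives
\begin{equation}\label{restitution}
|w_1(t_*)|\geq\big(m-1-O(1/u)\big)u\geq3u/2,
\end{equation}
where the last step uses $m\geq3$.

\emph{(v) Iteration.}
Choose $v_*$ so that the preceding steps hold for all $u\geq v_*$. Suppose that $v\geq v_*$ and $T\geq24R/v=\sum_{n\geq0}8R(2/3)^n/v$. By induction, $[0,T]$ contains a launch of speed at least $(3/2)^nv$ for every $n$. This contradicts the continuity of $w_1$.

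For unforced trajectories, the time scaling of Appendix~\ref{app:inward} removes the restriction on $v$. All error terms vanish in that case, so \eqref{restitution} gives the factor $m-1$ at each return.

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}
The closed loop is locally Lipschitz on $\{h>0\}\times\R^{p_1}$. Let $[0,T)$ be the maximal interval of existence in this set, and suppose that $T<\infty$. Put $w=\mu_1-\alpha(x)$ and $s=L_{g_0}h\,w$. By \eqref{viscous}, $w^\top\Delta=\Lambda s\leq0$. On $\C$, both $\nu_d$ and $\dot x$ are $O(1+\|w\|)$, so
\[
\frac{\di}{\di t}\frac{\|w\|^2}{2}\leq w^\top\Big(\nu_d-\frac{\pa\alpha}{\pa x}\dot x\Big)\leq C_1(1+\|w\|^2)
\]
for a constant $C_1$. Hence $w$, $\mu_1$, and $\dot x$ are bounded on $[0,T)$, and $x(t)$ has a limit as $t\to T$. By maximality, $h$ vanishes at this limit.

Near $T$, the norm $\|L_{g_0}h\|$ is bounded away from zero, $h\leq\xi/2$, and \eqref{alpha} holds. The function $s$ is bounded and $\dot s=\Lambda\|L_{g_0}h\|^2+O(1)$. Since $\Lambda\geq0$, it follows that $\Lambda$ is integrable up to $T$. On the other hand, \eqref{alpha} and \eqref{viscous} give
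\[
\dot h\geq s\geq-(-s)_+=-\frac{\Lambda h}{\xi-h}\geq-\frac{2\Lambda}{\xi}h .
\]
So $\ln h$ is bounded below near $T$, a contradiction.

\subsection{Proof of Theorem \ref{thm:fermi}}\label{app:fermi}
\emph{(i)} Condition \eqref{alpha} reads $\gamma\|x\|^2\geq\rho\|x\|$, which holds near $\|x\|=R$. By Theorem~\ref{thm:one}, the solution is global and safe. For $w=\mu_1+\gamma x$,
\[
\dot w=-(k_1-\gamma)w+\big(\gamma(k_1-\gamma)-k_0\big)x+\gamma e+\Delta .
\]
Here $w^\top\Delta\leq0$, $k_1>\gamma$, and $x,e$ are bounded. Hence $w$ and $\mu_1$ are bounded.

\emph{(ii)} Let $\Omega$ be a quarter turn on the plane spanned by $x(0)$ and $z_1(0)$, and zero on its orthogonal complement. Choose its orientation so that $\ell=x^\top\Omega\mu_1$ is positive at $t=0$. Fix $\rho'\in(k_1R,\rho)$, put $\theta(t)=\rho'\min\{t,1\}$, and generate the error by
\[
e=\theta(t)\,\Omega\mu_1/\|\Omega\mu_1\| .
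\]
The matrix $\Omega$ is skew-symmetric and $\Delta$ is parallel to $x$. While the trajectory is safe, $\ell\leq R\|\Omega\mu_1\|$, and so
\[
\dot\ell=e^\top\Omega\mu_1-k_1\ell\geq\big(\theta(t)/R-k_1\big)\ell .
\]
It follows that
\[
\|\Omega\mu_1(t)\|\geq\frac{\ell(0)}{R}\exp\Big(\Big(\frac{\rho'}{R}-k_1\Big)t-\frac{\rho'}{2R}\Big).
\]
In particular, $e$ remains well defined and continuous. The claim follows from $\|\mu_1\|\geq\|\Omega\mu_1\|$.

\subsection{Proof of Proposition \ref{prop:look}}\label{app:look}
If $\nabla h(y_m)=0$, concavity gives $h(y_m)=\max h>\xi$, and \eqref{look} holds strictly for all $\nu$. The QP is therefore feasible, and its solution is locally Lipschitz as in \eqref{closed}.

Put $d=f_0+e$. Pascal's rule gives
\[
\tau\dot y_j=-y_j+y_{j+1}+\tau d\ \ (j<m),\qquad\dot y_m=\eta+\tau^m\nu+d .
\]
Each $y_j(0)=x(0)+j\tau z_1(0)$ lies in the convex set $\C_\xi$. While $x\in\C$, we have $\|d\|\leq D$, so \eqref{look} keeps $y_m$ in $\C_\xi$. For $j<m$, variation of constants expresses $y_j(t)$ as a convex average of $y_j(0)$ and past values of $y_{j+1}+\tau d$. Downward induction on $j$ gives
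\[
\operatorname{dist}(y_j,\C_\xi)\leq(m-j)\tau D .
\]
Thus all $y_j$, including $y_0=x$, stay in a compact subset of the interior of $\C$.

Binomial inversion gives $\tau^i\mu_i=\sum_{j=0}^i(-1)^{i-j}\binom ijy_j$ for $i\in[m]$. The positive coefficients sum to $2^{i-1}$ and the negative ones to $-2^{i-1}$, which yields the stated bound. The solution is bounded and hence global. Finally, $\nu$ is a continuous function of the bounded quantities $x$, $\mu$, and $\nu_d$, so it is bounded.

\end{document}
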